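\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\Prf{\noindent{\em Proof:}\, }
\def\eopp{\hfill\vrule height7pt width7pt depth0pt\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\title{Counting Continuous Canonical Forms\\ for Real Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the least number of continuous local canonical forms that cover all real, stable, controllable pairs with $n$ states and $d$ inputs. For real forms the number is $nd/2+O(n\log d+d^2)$, which is asymptotic to $nd/2$ when $d\to\infty$ and $n/d\to\infty$. If the forms may have complex entries, it is $\frac n2\lfloor\frac{d-1}2\rfloor+O(d^2)$. Both numbers have order $nd$ for all $n\ge2$ and $d\ge3$. Two inputs are exceptional: $1+\sqrt{2n}$ real forms suffice, and a single complex form is globally continuous. The forms can be chosen input normal, but need not be sparse.
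\end{abstract}

\section{CANONICAL FORMS FOR INPUT PAIRS}

This paper asks how many different rules are needed to represent all real linear systems of a given size continuously. An input pair $(A,B)$ describes the recursion $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\R^n$ and $u_t\in\R^d$. We assume that pairs are stable and controllable. For invertible $T$, we call $(T^{-1}AT,T^{-1}B)$ equivalent to $(A,B)$. A pair is {\em input normal} if
\begin{equation}\label{IN}
AA^*+BB^*=I .
\end{equation}

Riedel \cite{Riedel} represents each equivalence class by a Hessenberg input normal pair, built from $nd$ Givens rotations. The representative is generically unique. He observes that the parameters jump at the boundary of their range, which hampers numerical optimization. For $d\ge2$, Hazewinkel \cite{Haz} proved that every choice of real representatives has discontinuities. An identification method that keeps a unique representative must therefore switch among several local forms.

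Let $g_\R(n,d)$ be the least number of continuous local forms that cover all classes. Let $g_\C(n,d)$ be the least number when the real pair may be written in a complex basis of the state space, as is usual for modal forms. Let $\alpha(j)$ be the number of ones in the binary expansion of $j$. For all $n,d\ge1$ we prove
\begin{align}
1+\Big\lfloor\frac n2\Big\rfloor\big(d-1-\alpha(d-1)\big)
&\ \le\ g_\R(n,d)\ \le\ 1+\frac{n(d-1)}2+\frac{d(d-1)}4 ,\label{mainR}\\
1+\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{d-1}2\Big\rfloor
&\ \le\ g_\C(n,d)\ \le\ \frac n2\Big\lfloor\frac{d-1}2\Big\rfloor+d^2 .\label{mainC}
\end{align}
Thus $g_\R\sim nd/2$ when $d\to\infty$ and $n/d\to\infty$. For each fixed $d$, $g_\C$ is determined up to an additive constant. For two inputs we prove
\begin{equation}\label{main2}
g_\C(n,2)=1,\qquad 1+\lfloor\log_2(n+1)\rfloor\ \le\ g_\R(n,2)\ \le\ 1+\sqrt{2n}.
\end{equation}
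Complex coordinates therefore remove Hazewinkel's obstruction entirely for two inputs, while for three or more inputs the count remains linear in $n$. The same estimates hold for minimal systems with $d$ inputs and $p$ outputs, with $d$ replaced by $\min(d,p)$.

The classical overlapping forms \cite{GW} are indexed by the $\binom{n+d-1}{n}$ nice selections of columns of the controllability matrix. Input normal atlases are constructed in \cite{HOP,PHO}. The atlas of \cite{PHO} is minimal in the sense that none of its charts can be dropped. The topology of spaces of systems was studied by Helmke \cite{Helmke} and Delchamps \cite{Del}. The space of pairs deforms into a polyhedron of dimension $n(d-1)$, and the standard dimension estimate \cite{Schwarz} then gives $n(d-1)+1$ forms. We regard this as the previous benchmark. We know of no earlier determination of the order of growth for real systems. For $n=100$ and $d=9$, there are about $3.5\times10^{11}$ nice selections, the dimension estimate is $801$, and (\ref{mainR}) gives $351\le g_\R\le419$.

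Several of our tools are borrowed. The products in Section \ref{Bundle} are the paraunitary filters of \cite{Vaid}, and their relation to loop spaces is studied in \cite{CM}. Lemma \ref{Div} is an integral variant of the category weight argument of \cite{FH}. Lemma \ref{Mix} adapts Dranishnikov's estimate \cite{Dran} for Lusternik--Schnirelmann category. Contraction of sets of unitary matrices by a logarithm goes back to \cite{Singhof}, and Lemma \ref{Morse} follows Bott's use of geodesics in symmetric spaces, as presented in \cite{Milnor}.

{\em Notation:} $A^T$ is the transpose, $A^*$ the conjugate transpose, and $\|A\|_1$ the trace norm. We put
\[
k=\lfloor n/2\rfloor,\qquad r=\lfloor(d-1)/2\rfloor,\qquad q=\dim O(d)=d(d-1)/2 .
\]
The Stiefel--Whitney, Chern and Pontryagin classes are $w_j$, $c_j$ and $p_j$. Standard facts on vector bundles are taken from \cite{Hus,MS}.

\section{The State Bundle and Nilpotent Pairs}\label{Bundle}

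Let $M$ be the space of equivalence classes of pairs. If $P$ is the controllability Grammian, the change of basis $T=P^{1/2}$ produces an input normal pair, and it depends continuously on $(A,B)$. Equivalent input normal pairs differ by a unique orthogonal matrix. Hence $M$ is the quotient of the stable solutions of (\ref{IN}) by a free action of $O(n)$, and is a manifold of dimension $nd$. The state spaces form a vector bundle $E$ of rank $n$ over $M$. We write $E_\C$ for its complexification.

\begin{defn}
A real (complex) form on $U\subset M$ is a continuous map that assigns to each class in $U$ a real (complex) pair equivalent to it over $\R$ (over $\C$). The number $g_\R(n,d)$, respectively $g_\C(n,d)$, is the least size of an open cover of $M$ by sets carrying such forms. The genus $\gen F$ of a vector bundle $F$ is the least size of an open cover of its base by sets on which $F$ is trivial.
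\end{defn}

The genus does not increase under pullback. The next lemma shows that openness of the domains is immaterial. In particular, our lower bounds apply to any canonical form defined by cases, with one continuous formula for each case.

\begin{lem}\label{Frames}
We have $g_\R=\gen E$ and $g_\C=\gen E_\C$, and the forms may be taken input normal. If a subbundle of a trivial bundle over a metric space is trivial on an arbitrary subset, it is trivial on an open neighborhood of that subset.
\end{lem}

\Prf
The change of basis between equivalent pairs is unique, and is computed continuously from their controllability matrices. A form is therefore the same as a continuous frame of $E$ or $E_\C$. Applying $P^{1/2}$ makes it input normal.

Let $s$ be a frame on a subset $S$, written as a matrix with orthonormal columns in the ambient space. For $x\in S$, choose an open $U_x\ni x$ with $\|s(y)-s(x)\|<1/2$ for $y\in U_x\cap S$. Combine the constant matrices $s(x)$ by a partition of unity on $\bigcup U_x$, and project into the subbundle. The result is within $1/2$ of $s$ on $S$. It is thus a frame on an open set containing $S$.
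\eopp

\begin{cor}
For real, stable, minimal triples $(A,B,C)$ with $d$ inputs and $p$ outputs, the least numbers of forms are $g_\R(n,\min(d,p))$ and $g_\C(n,\min(d,p))$.
\end{cor}

\Prf
By transposition, assume $p\ge d$. Forgetting $C$ pulls $E$ back to the state bundle of the triples. For a map in the other direction, give an input normal pair the output matrix $C=B^T(I+A^T)^{-1}$, padded with zero rows. This respects orthogonal equivalence.

To check observability, suppose $Ax=\lambda x$, $Cx=0$ and $x\ne0$. Put $y=(I+A^T)^{-1}x$. Then $B^Ty=0$, so $y=AA^Ty=A(x-y)$. It follows that $y=\lambda x/(1+\lambda)$ and $A^Ty=x/(1+\lambda)$. These vectors have equal length by (\ref{IN}), which contradicts $|\lambda|<1$.
\eopp

Let $N\subset M$ be the set of classes with $A$ nilpotent. Identify $\R P^{d-1}$ with the real orthogonal projections of rank one, and consider the products
\begin{equation}\label{Theta}
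\Theta(z)=(I-\Pi_1+z\Pi_1)\cdots(I-\Pi_n+z\Pi_n),\qquad \Pi_j\in\R P^{d-1}.
\end{equation}
They are unitary for $|z|=1$, and $\Theta(1)=I$. Let $H^2$ be the space of series $\sum_{j\ge0}f_jz^j$ with square summable coefficients in $\R^d$.

\begin{lem}\label{Core}
\begin{enumerate}
\item[(a)] $N$ is homeomorphic to the set of polynomials (\ref{Theta}), and the fiber of $E$ at $\Theta$ is $H^2/\Theta H^2$. Thus $N$ is a compact polyhedron of dimension at most $n(d-1)$.
\item[(b)] The product map $\psi:(\R P^{d-1})^n\to N$ has connected fibers, and $\psi^*E$ is the sum of the $n$ tautological line bundles.
\item[(c)] Restriction to $N$ changes neither $\gen E$ nor $\gen E_\C$.
\end{enumerate}
\end{lem}

\Prf
The control map $Rf=\sum A^jBf_j$ is onto $\R^n$, and $R(zf)=ARf$. The state space is therefore $H^2/\ker R$, where $A$ is multiplication by $z$ and $B$ is the inclusion of constants. In particular, $\ker R$ determines the class.

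Let $A$ be nilpotent. Call a complete flag $\R^n=V_0\supset\dots\supset V_n=0$ admissible if $AV_{j-1}\subset V_j$. The possible $V_1$ are the hyperplanes containing the range of $A$, and these form a nonempty projective space. By induction, the admissible flags with a given $V_1$ form a nonempty connected set. By compactness, so do all admissible flags.

Fix an admissible flag, put $\Theta_0=I$, and suppose $R^{-1}V_{j-1}=\Theta_{j-1}H^2$. Then $\Theta_{j-1}^{-1}R^{-1}V_j$ is a hyperplane of $H^2$ containing $zH^2$. For a unique $\Pi_j$, it equals
\[
\{f:\Pi_jf_0=0\}=(I-\Pi_j+z\Pi_j)H^2 .
\]
Set $\Theta_j=\Theta_{j-1}(I-\Pi_j+z\Pi_j)$. We obtain $\ker R=\Theta H^2$, with the $\Pi_j$ depending continuously on the flag. The polynomial $\Theta$ does not depend on the flag. Indeed, if $\Theta H^2=\tilde\Theta H^2$, then $\Theta^{-1}\tilde\Theta$ and its adjoint on the circle are both analytic. It is therefore constant, and its value at $z=1$ is $I$.

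Conversely, let $\Pi_j=v_jv_j^T$ be arbitrary. The functions $\Theta_{j-1}v_j$ are an orthonormal basis of $H^2\ominus\Theta H^2$. In this basis we get a nilpotent controllable pair that depends polynomially on the $v_j$. The spaces $\Theta_jH^2$ give an admissible flag. Changing the sign of $v_j$ changes only the sign of the $j$th basis vector. This proves (b). It also gives a continuous bijection from the compact semialgebraic set (\ref{Theta}) onto $N$, which proves (a).

Since $N$ is a polyhedron in a manifold, some neighborhood $U$ of $N$ can be deformed into $N$ within $M$. For $\epsilon<1$, the classes with spectral radius at most $\epsilon$ form a compact set, by (\ref{IN}). These sets decrease to $N$, so one of them lies in $U$. The homotopy $(tA,B)$, $1\ge t\ge\epsilon$, moves all of $M$ into $U$. Hence the identity of $M$ is homotopic to a map into $N$, and $E$ is a pullback of $E|_N$.
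\eopp

For $d=1$, $N$ is a point and one form suffices. From now on $d\ge2$.

\section{Lower Bounds}

The basic obstruction is the cup product. If $g$ open sets cover a space, and each of $g$ cohomology classes vanishes on the corresponding set, then the product of the classes is zero. For real forms we need a refinement that keeps track of powers of two.

\begin{lem}\label{Div}
Let $F$ be a real vector bundle of genus $g$ over a compact Hausdorff space. If $2\nu\ge g$, the integral class $p_1(F)^\nu$ is divisible by $2^{2\nu-g+1}$.
\end{lem}

\Prf
Let $F$ have rank $n$, and let $X$ be the quotient by $O(n)$ of the join of $g$ copies of $O(n)$. Local orthonormal frames and a partition of unity express $F$ as a pullback of the canonical bundle on $X$ \cite{Schwarz,Hus}. It suffices to treat that bundle. The space $X$ is covered by the contractible open sets $U_1,\dots,U_g$ on which the respective join coordinates are positive.

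Consider the total complex of the \v Cech--singular double complex,
\[
\mathcal C=\bigoplus_{j\ge0}\ \bigoplus_{i_0<\dots<i_j}C^*(U_{i_0}\cap\dots\cap U_{i_j};\Z).
\]
With the cup product it is a torsion-free differential graded ring, whose cohomology ring is $H^*(X;\Z)$. Similarly, $\mathcal C/2\mathcal C$ computes $H^*(X;\Z/2)$. Let $\mathcal F^j$ be the part of \v Cech degree at least $j$. Then
\[
\mathcal F^i\mathcal F^j\subset\mathcal F^{i+j},\qquad \mathcal F^g=0 .
\]
Since $w_2$ vanishes on each $U_i$, it has a representative in $\mathcal F^1$ modulo $2$. The reduction of $p_1$ modulo $2$ is $w_2^2$. Hence $p_1$ is represented by a cocycle $2a+b$ with $b\in\mathcal F^2$.

The component of $a$ in \v Cech degree zero is a singular $4$-cocycle on each $U_i$, and so a coboundary there. Subtracting twice a coboundary of $\mathcal C$, we may assume $a\in\mathcal F^1$.

A term of $(2a+b)^\nu$ with $j$ factors $2a$ lies in $2^j\mathcal F^{2\nu-j}$. It vanishes unless $j\ge2\nu-g+1$. Thus $(2a+b)^\nu=2^{2\nu-g+1}c$ for some cochain $c$. Since $\mathcal C$ is torsion-free, $c$ is a cocycle.
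\eopp

\begin{thm}\label{Lower}
For all $n$ and $d$,
\[
g_\C(n,d)\ge1+kr,\qquad g_\R(n,d)\ge1+k\big(d-1-\alpha(d-1)\big).
\]
\end{thm}

\Prf
We may assume $kr>0$. Fix distinct points $a_1,\dots,a_k$ in the open upper half of the unit disc. For nonzero rows $\beta_j\in\C^d$, consider the modes
\[
x_j\mapsto a_jx_j+\beta_ju,\qquad x_j\in\C,\quad u\in\R^d .
\]
We regard them as a real pair with $2k$ states, and add one fixed stable controllable real mode if $n$ is odd. The eigenvalues are distinct and every mode is excited, so the pair is controllable. Multiplying $\beta_j$ by a nonzero complex number is a change of basis. We therefore have a map $(\C P^{d-1})^k\to M$. The pullback $F$ of $E$ is the real bundle underlying the sum of the $k$ hyperplane bundles, plus a trivial line if $n$ is odd.

The cohomology ring of the product is $\Z[y_1,\dots,y_k]/(y_1^d,\dots,y_k^d)$, and
\[
p_1(F)=-c_2(F\otimes\C)=y_1^2+\dots+y_k^2 .
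\]
Since $2r<d\le2r+2$,
\begin{equation}\label{power}
p_1(F)^{kr}=\frac{(kr)!}{(r!)^k}\,y_1^{2r}\cdots y_k^{2r}\ne0 .
\end{equation}
The class $c_2$ vanishes wherever $F\otimes\C$ is trivial, so $g_\C>kr$.

The exponent of $2$ in $j!$ is $j-\alpha(j)$. In the coefficient of (\ref{power}) it is therefore $k\alpha(r)-\alpha(kr)$. Lemma \ref{Div} gives $2kr-g_\R+1\le k\alpha(r)$. Finally, $2r-\alpha(r)=d-1-\alpha(d-1)$ for either parity of $d$.
\eopp

For $n\ge2$ and $d\ge3$ we have $k\ge n/3$ and $r\ge d/4$. Hence $g_\R\ge g_\C\ge nd/12$.

\section{Upper Bounds from Orientation}

The dimension estimate uses one form for each dimension of $N$. An orientable bundle is trivial on graphs, so for such a bundle one form can serve for two dimensions. The bundle $E$ is not orientable. However, its orientation is controlled by a single $d\times d$ matrix, however large $n$ may be.

Let $\cO$ be the component of $O(d)$ with determinant $(-1)^n$, and let $\omega$ be the nonzero element of $H^1(\cO;\Z/2)$. Define
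\[
\phi:N\to\cO,\qquad \phi(\Theta)=\Theta(-1)=(I-2\Pi_1)\cdots(I-2\Pi_n).
\]

\begin{lem}\label{Orient}
On $N$, $w_1(E)=\phi^*\omega$.
\end{lem}

\Prf
The fundamental group of $(\R P^{d-1})^n$ is generated by the loops that turn one line through the angle $\pi$ in a plane. By Lemma \ref{Core}(b), $\psi^*w_1(E)$ is nonzero on each of them. Along such a loop, $\phi\psi$ is a full plane rotation multiplied on both sides by constant matrices. So $\psi^*\phi^*\omega$ is also nonzero on each loop, and the two pullbacks agree.

It remains to see that $\psi^*$ is injective on $H^1(N;\Z/2)$. Suppose the pullback of a double cover of $N$ has a section. The section is constant on each fiber of $\psi$, because the fibers are connected. Since $\psi$ is a quotient map, the section descends to $N$.
\eopp

The following lemma lets us pay for the dimension of $\cO$ additively. The intermediate space $Y$ is needed in Section \ref{Even}.

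\begin{lem}\label{Mix}
Let $X\to Y\to Q$ be maps of compact polyhedra, and let $a,b\ge1$ be integers. After homotopies of the two maps, $X$ has an open cover by at most
\begin{equation}\label{count}
1+\frac{\dim Y+(a-1)\dim Q}{a}+\frac{\dim X}{b}
\end{equation}
sets, each of which deformation retracts onto a polyhedron with the following property. Every component has dimension at most $a+b-2$, and is mapped into a subpolyhedron of $Y$ of dimension at most $a-1$ whose image lies in one simplex of $Q$. If $X\to Y$ is the identity, we may take $b=1$ and omit the last term of (\ref{count}).
\end{lem}

\Prf
Make both maps simplicial, subdividing $Y$ first and then $X$. A simplex $\tau$ of $X$ has images $\tau'$ in $Y$ and $\tau''$ in $Q$. Assign to it the three integers
\begin{equation}\label{three}
\dim\tau'',\qquad
\Big\lfloor\frac{\dim\tau'-\dim\tau''}a\Big\rfloor,\qquad
\Big\lfloor\frac{\dim\tau-\dim\tau'}b\Big\rfloor .
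\end{equation}
None of them decreases when a vertex is added to $\tau$. Call their sum the level of $\tau$. The number of levels is at most (\ref{count}). The third integer is zero if $X\to Y$ is the identity.

Pass to barycentric subdivisions, and replace the maps by the homotopic simplicial maps that take barycenters to barycenters. Let $X_\ell$ be the full subcomplex spanned by the barycenters of level $\ell$. The open stars of the $X_\ell$ cover $X$ and deformation retract onto the $X_\ell$.

If $\tau_1\subset\tau_2$ have the same level, all three integers agree, and $\tau_1''=\tau_2''$. So $\tau''$ and the integers (\ref{three}) are constant on each component of $X_\ell$. On that component $\dim\tau$ takes at most $a+b-1$ values, which bounds the length of a chain of simplices. The image of the component lies in the subcomplex spanned by the barycenters of those simplices of $Y$ that have the given image $\tau''$ and the given second integer. These simplices have at most $a$ different dimensions.
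\eopp

\begin{thm}\label{Upper}
For all $n$ and $d$,
\[
g_\R(n,d)\le1+\min\Big\{n(d-1),\ \frac{n(d-1)+q}2\Big\},\qquad
g_\C(n,d)\le1+\frac{n(d-1)+3q}4 .
\]
\end{thm}

\Prf
Apply Lemma \ref{Mix} with $X=Y=N$ and the map $\phi:N\to\cO$. By Lemma \ref{Orient}, $E$ is orientable on each of the resulting polyhedra. For $a=1$ these are finite sets. For $a=2$ they are graphs, and an orientable bundle on a graph is trivial. For $a=4$ they have dimension at most three, and there a complex bundle with trivial determinant is trivial. Lemma \ref{Core}(c) transfers the bounds to $M$.
\eopp

This completes the proof of (\ref{mainR}), and that of (\ref{mainC}) for odd $d$.

\section{An Even Number of Inputs}\label{Even}

Let $d=2m$. The input space now has a complex structure, and we use it to lower the effective dimension from $n(d-1)$ to $n(d-2)+O(d^2)$.

We use the index of families of Toeplitz operators \cite{Atiyah}. A continuous family $\ell$ of loops in $U(d)$, parameterized by a compact space $X$, defines Fredholm Toeplitz operators on $H^2\otimes\C$. Their index $\ind\ell\in K(X)$ is homotopy invariant and commutes with pullback. If the operators are injective, it is minus the class of the cokernel bundle. Lemma \ref{Core}(a) thus gives
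\[
[E_\C]=-\ind\Theta\quad\text{in }K(N).
\]
We also use the stable range theorem: a stably trivial complex bundle of rank $n$ on a polyhedron of dimension at most $2n$ is trivial \cite{Hus}.

Fix a real orthogonal $J$ with $J^2=-I$, and put $J_u=\exp(\pi uJ/2)$. Let $\cS$ be the manifold of skew-symmetric unitary $d\times d$ matrices. Suppose $O\in\cO$, and let $\sigma$ be a path in $\cS$ from $J$ to $OJO^T$. Define the loop $\ell(O,\sigma)$ in $U(d)$ to be the path $\sigma J^{-1}$, followed by the path $OJ_uO^TJ_u^{-1}$ with $u$ running from $1$ to $0$. For $\Theta\in N$, put
\[
\gamma(t)=\Theta(e^{i\pi t}),\qquad \sigma_\Theta(t)=\gamma(t)J\gamma(t)^T,\qquad 0\le t\le1 .
\]

\begin{lem}\label{Loop}
In $K(N)$ we have $[E_\C]=-\ind\ell(\phi(\Theta),\sigma_\Theta)$.
\end{lem}

\Prf
Since $\Theta$ has real coefficients, its loop is $\gamma$ followed by $\bar\gamma$ in reverse. The loop that traverses $\bar\gamma$ and then retraces it contracts, continuously in $\Theta$. Multiply the first loop pointwise on the right by the inverse of the second. This shows that the family $\Theta$ is homotopic to the family $\gamma\bar\gamma^{-1}=\gamma\gamma^T$.

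Put $O=\gamma(1)=\phi(\Theta)$. For $0\le v\le1$, follow $\gamma J_v\gamma^TJ_v^{-1}$ by the path $OJ_uO^TJ_u^{-1}$, with $u$ running from $v$ to $0$. This is a homotopy from $\gamma\gamma^T$ to $\ell(O,\sigma_\Theta)$, continuous in $\Theta$.
\eopp

\begin{thm}\label{Two}
The real pairs with two inputs have a globally continuous complex input normal form. Moreover,
\[
1+\lfloor\log_2(n+1)\rfloor\ \le\ g_\R(n,2)\ \le\ \Big\lfloor\frac{1+\sqrt{8n+1}}2\Big\rfloor\ \le\ 1+\sqrt{2n}.
\]
\end{thm}

\Prf
For $d=2$ we have $\sigma_\Theta(t)=(\det\gamma(t))J=e^{i\pi nt}J$ and $OJ_uO^T=J_u^{\det O}$. The loop in Lemma \ref{Loop} is therefore the same for every $\Theta$, so $E_\C$ is stably trivial on $N$. Since $\dim N\le n$, it is trivial. Hence $g_\C(n,2)=1$.

Fix a unitary trivialization of $E_\C$ on $N$. Each real fiber of $E$ becomes a subspace $U\R^n\subset\C^n$ with $U$ unitary. So $E|_N$ is the pullback of the tautological bundle under a map $N\to U(n)/O(n)$. Identify $U(n)/O(n)$ with the symmetric unitary matrices by $U\mapsto UU^T$.

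Let $\Sigma_j$ consist of those matrices for which $-1$ has multiplicity exactly $j$. It is a submanifold of codimension $j(j+1)/2$ \cite{Arnold}. By general position, a homotopy moves $N$ off every $\Sigma_j$ with $j(j+1)/2>n$. On $\Sigma_j$, the logarithm with arguments in $(-\pi,\pi]$ is continuous, because the multiplicity of $-1$ is constant. Thus $S\mapsto\exp(t\log S)$ contracts $\Sigma_j$ within $U(n)/O(n)$. It follows that $E$ is trivial on the preimage of each $\Sigma_j$. By Lemma \ref{Frames}, $g_\R(n,2)$ is at most the number of $j\ge0$ with $j(j+1)/2\le n$. This is the stated upper bound.

For the lower bound, pull $E$ back to the torus $(\R P^1)^n$. Its class $w_j$ becomes the elementary symmetric function $e_j$ of $n$ generators with square zero. These satisfy $e_ie_j=\binom{i+j}{i}e_{i+j}$. If $2^s-1\le n$, then modulo $2$
\[
e_1e_2e_4\cdots e_{2^{s-1}}=e_{2^s-1}\ne0 .
\]
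Hence $g_\R(n,2)>s$.
\eopp

The bounds agree for small orders. The least number of real forms is $2$ for $n=1,2$, it is $3$ for $n=3,4,5$, and it is $4$ for $n=7,8,9$.

For larger even $d$, the path $\sigma_\Theta$ varies with $\Theta$. We compress this family of paths by Morse theory. To get the correct coefficient of $n$, we use an action close to the length in the trace norm.

\begin{lem}\label{Morse}
Let $d$ be even. There are a compact polyhedron $Y$ with $\dim Y\le n(d-2)+d^2$, maps $N\to Y\to\cO$ whose composite is homotopic to $\phi$, and a class in $K(Y)$ that pulls back to $[E_\C]$.
\end{lem}

\Prf
{\em Geodesics.} The manifold $\cS$ is the fixed set of the isometry $S\mapsto-S^T$ of $U(d)$, so it is totally geodesic. Its tangent vectors at $S$ are the matrices $iHS$, where $H$ is Hermitian and $SH^TS^{-1}=H$. We call such $H$ self-dual at $S$. They form a copy of the quaternionic Hermitian $m\times m$ matrices. In particular, $H$ has eigenvalues $h_1,\dots,h_m$, each taken twice.

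Along the geodesic $e^{itH}S$, the curvature operator is $\frac14[H,[H,\cdot\,]]$. It has the eigenvalue $(h_a-h_b)^2/4$ with multiplicity four for each $a<b$, and its other eigenvalues are zero. By the Morse index theorem \cite[\S\S15, 20]{Milnor}, the index plus the nullity of the energy on $[0,1]$, with fixed endpoints, is
\begin{equation}\label{index}
4\sum_{a<b}\Big\lfloor\frac{|h_a-h_b|}{2\pi}\Big\rfloor\ \le\ \frac{m-1}{\pi}\,\|H\|_1 .
\end{equation}

{\em The action.} For a large integer $L$, let $\mathcal Y$ be the manifold of tuples $(O,S_1,\dots,S_{L-1})$ in $\cO\times\cS^{L-1}$ such that
\[
S_{j+1}S_j^{-1}=\exp(iH_j/L),\qquad H_j=H_j^*,\quad \|H_j\|<\pi L\qquad(0\le j<L).
\]
Here $S_0=J$ and $S_L=OJO^T$. The matrix $S_{j+1}S_j^{-1}$ is fixed by $W\mapsto SW^TS^{-1}$ for $S=S_j$ and for $S=S_{j+1}$. Hence $H_j$ is self-dual at both points, and each tuple defines a broken geodesic in $\cS$. Put
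\[
f(x)=\sqrt{1+x^2}+\Big(\frac{x}{2\pi n}\Big)^2,\qquad \mathcal A=\frac1L\sum_{j=0}^{L-1}\tr f(H_j).
\]
On $\{\mathcal A\le2\pi n+d+3\}$ we have $\|H_j\|=O(\sqrt L)$ as $L\to\infty$. This set is therefore compact for large $L$.

Each factor of $\gamma$ has a derivative of trace norm $\pi$, so $\|\sigma_\Theta'(t)\|_1\le2\pi n$. Sample $\sigma_\Theta$ at the times $j/L$, and take $O=\phi(\Theta)$. For large $L$, this gives a continuous map $N\to\mathcal Y$ on which $\mathcal A<2\pi n+d+2$. The broken geodesics are uniformly close to the paths $\sigma_\Theta$, and so are homotopic to them as a family with fixed endpoints.

Choose a regular value $c$ between $2\pi n+d+2$ and $2\pi n+d+3$, and put $\mathcal Y_c=\{\mathcal A\le c\}$. By Lemma \ref{Loop}, the class $-\ind\ell$ on $\mathcal Y_c$ pulls back to $[E_\C]$. It remains to bound the homotopy dimension of $\mathcal Y_c$.

{\em Critical points.} Hold $O$ fixed, and vary $S_j$ in the direction $i\Delta_jS_j$, with $\Delta_j$ self-dual at $S_j$. The first variation is
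\[
\sum_{j=1}^{L-1}\tr\big[\big(f'(H_{j-1})-f'(H_j)\big)\Delta_j\big].
\]
The differences $f'(H_{j-1})-f'(H_j)$ are self-dual at $S_j$, and $f'$ is strictly increasing. At a critical point all the $H_j$ therefore equal one matrix $H$. The path is then an unbroken geodesic, and $\|H\|_1\le c$.

The energy is the same functional with $x^2/2$ in place of $f$, and its gradient has the components $H_{j-1}-H_j$. Linearize both gradients at the critical point. For fixed $O$, the Hessian operator of $\mathcal A$ is that of the energy, composed with a block diagonal operator. Each block is the derivative of $H\mapsto f'(H)$ on the self-dual matrices. This derivative is positive definite, since all divided differences of $f'$ are positive. The two Hessians thus have the same numbers of negative and zero eigenvalues.

By (\ref{index}), and since varying $O$ adds at most $q$ dimensions, the index plus nullity of $\mathcal A$ at any critical point in $\mathcal Y_c$ is at most
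\[
\frac{m-1}\pi(2\pi n+d+3)+q\ \le\ n(d-2)+d^2 .
\]
A sufficiently small perturbation in the interior of $\mathcal Y_c$ makes $\mathcal A$ a Morse function whose indices obey the same bound. So $\mathcal Y_c$ is homotopy equivalent to a compact polyhedron $Y$ of at most this dimension.
\eopp

\begin{thm}\label{EvenThm}
For even $d$, $\ g_\C(n,d)\le n(d-2)/4+d^2$.
\end{thm}

\Prf
Theorem \ref{Two} covers $d=2$, and Theorem \ref{Upper} gives $g_\C(1,d)\le d$. Assume $d\ge4$ and $n\ge2$.

Take $Y$ and $\xi\in K(Y)$ from Lemma \ref{Morse}. Let $\Lambda$ be the pullback to $Y$ of the complexified real line bundle with class $\omega$. By Lemma \ref{Orient}, $\det\xi$ and $\Lambda$ have the same pullback to $N$. Replacing $\xi$ by $\xi-\det\xi+\Lambda$, we may assume $\det\xi=\Lambda$.

Apply Lemma \ref{Mix} to $N\to Y\to\cO$ with $a=4$ and $b=2n-2$. Each resulting component maps into a polyhedron of dimension at most three on which $\Lambda$ is trivial. There $\xi$ is the class of a trivial bundle. So $E_\C$ is stably trivial on the component. Since the component has dimension at most $2n$, $E_\C$ is trivial on it. The number of open sets is at most
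\[
1+\frac{n(d-2)+d^2+3q}4+\frac{n(d-1)}{2n-2}\ \le\ \frac{n(d-2)}4+\frac{5d^2}8+d\ \le\ \frac{n(d-2)}4+d^2 .
\]
\eopp

This completes the proof of (\ref{mainC}).

\section{Summary}

For real pairs with at least two states and at least three inputs, the least number of continuous local canonical forms has order $nd$. This holds whether or not the forms are input normal, and whether their domains overlap or form a partition. With real coefficients, the number is asymptotic to $nd/2$ when $d\to\infty$ and $n/d\to\infty$. With complex coefficients, it is $\frac n2\lfloor\frac{d-1}2\rfloor$ up to an error $O(d^2)$. The lower bounds already arise from systems with fixed, distinct poles, so multiple eigenvalues are not their cause.

With two inputs, one complex form represents every real pair continuously, and at most $1+\sqrt{2n}$ real forms are needed.

Two gaps remain for real forms. For fixed $d\ge3$, the coefficients of $n$ in (\ref{mainR}) differ by $\alpha(d-1)/2$. For $d=2$, we have not determined the growth between $\log n$ and $\sqrt n$. Our upper bounds also concern continuity alone: the domains need not be coordinate cubes, and we do not know whether the same counts can be attained with the $O(nd)$ state updates of the Hessenberg representation.

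\end{document}
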